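\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{myDefn}{Definition}[section]
\newtheorem{myProp}[myDefn]{Proposition}
\newtheorem{myRem}[myDefn]{Remark}
\newtheorem{myLem}[myDefn]{Lemma}
\newtheorem{myTheorem}[myDefn]{Theorem}

\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Var}{Var}
\def\nn{\mathrm{n}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\EQ{\mathbb{E}_{\mathbb{Q}}}
\def\LL{\mathrm{L}}
\def\X{\mathcal{X}}
\def\bE{\mathbf{E}}
\def\bN{\mathbf{N}}
\def\be{\mathbf{e}}
\def\one{\mathbf{1}}
\def\pb{\bar p}
\def\sfp{\mathsf{p}}
\def\dd{\,\mathrm{d}}
\def\eps{\varepsilon}

\title{Exact Area--Load Laws for the Signorini Problem Arising from a Gaussian Perturbation of the Tresca Friction Law}
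\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When the threshold of a scalar Tresca friction problem is perturbed, the derivative of the solution solves a Signorini problem. This paper computes the density of its coincidence set, in a half-space, when the perturbation is a stationary Gaussian field. The same quantity is the true contact area of an elastic body pressed on a randomly rough surface. Two incompatible formulas, both resting on uncontrolled approximations, are in use for it: that of Bush, Gibson and Thomas, with area--load coefficient $\sqrt{2\pi}$, and that of Persson, with coefficient $\sqrt{8/\pi}$. We prove that each is asymptotically exact for the full problem. The first holds for every isotropic band-limited surface as the load vanishes. The second holds for wide spectra, and uniformly in the load for self-affine surfaces whose Hurst exponent tends to one. For Hurst exponent one with two cutoffs we obtain a new law, valid at all loads as the bandwidth grows, which interpolates between them. In each case we also identify the distribution of the pressure. Finally we compute the stick fraction of the Tresca problem itself for a log-normal threshold with a wide spectrum.
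\end{abstract}

\bigskip

\textbf{Keywords:} mechanical contact problems, Tresca friction law, Signorini unilateral conditions, sensitivity analysis, randomly rough surfaces, true contact area, log-concavity.

\medskip

\textbf{AMS Classification:} 74M15, 74M10, 49J40, 60G60.

\section{Introduction}

\paragraph{Mechanical context and motivations.}
Bourdin, Caubet and Jacob de Cordemoy~\cite{BCJ} showed, under a twice epi-differentiability assumption, that differentiating a scalar Tresca problem with respect to its friction threshold produces a Signorini problem. The variation of the threshold becomes a boundary datum. The unilateral conditions act where the interface is about to slip, and the coincidence set consists of the points which remain stuck. On a real interface the threshold varies randomly over many length scales, and one would like to know how large this set is.

For a Gaussian variation of the threshold, the derivative problem is exactly the frictionless contact problem between an elastic half-space and a randomly rough surface (see~\cite{CIA} for a related reduction of partial slip to normal contact). The coincidence set is then the \textit{true contact area}, whose proportionality to the load is the classical explanation of Amontons' friction law~\cite{ARCH,GW}. Let $A$ be the contact fraction, $\pb$ the mean pressure, $E^*$ the contact modulus and $h'$ the root mean square slope, and set $\kappa:=AE^*h'/\pb$. Two theories predict $\kappa$ at small load. Bush, Gibson and Thomas~\cite{BGT} replace the summits by Hertzian punches which do not interact, and find $\kappa=\sqrt{2\pi}\approx2.51$. Persson~\cite{PERS} postulates that the pressure at a point moves like a Brownian motion absorbed at zero when finer wavelengths are added, and finds $\kappa=\sqrt{8/\pi}\approx1.60$.

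The use of Persson's postulate in partial contact was criticized in~\cite{MG} and tested numerically in~\cite{DPM}. Simulations give values close to $2$~\cite{HYUN,PDM}, and a dependence on the load and on the cutoffs is reported in~\cite{YAM}. The behavior of $\kappa$ is still being studied by approximate closures~\cite{BURG,KOLM}. Rigorous work on random fractional obstacle problems, such as~\cite{CM,DFZ}, treats obstacles carried by prescribed perforations and does not address this question. We know of no proof of either formula for the elastic problem itself.

\paragraph{Objectives and methodology.}
Let $\Omega:=\{(x,y)\in\R^2\times(0,\infty)\}$ and $\Gamma:=\partial\Omega=\R^2$. Given $\pb>0$ and a centered stationary Gaussian field $\gamma$ on $\Gamma$, consider the \textit{parameterized Tresca friction problem}
\begin{equation}\tag{TP$_t$}\label{TP}
\arraycolsep=2pt
\left\{
\begin{array}{rcll}
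-\Delta u_t&=&0&\text{ in }\Omega,\\
\partial_yu_t&\to&k_t&\text{ as }y\to\infty,\\
|\partial_\nn u_t|\leq g_t\text{ and }u_t\partial_\nn u_t+g_t|u_t|&=&0&\text{ on }\Gamma,
\end{array}
\right.
\end{equation}
with $g_t:=e^{t\gamma}$ and $k_t:=1-t\pb$. For $t=0$ we take $u_0=y$, so that the whole interface is about to slip. The derivative at $t=0$ solves the \textit{Signorini problem}
\begin{equation}\tag{SP$_0'$}\label{SP}
\arraycolsep=2pt
\left\{
\begin{array}{rcll}
-\Delta u_0'&=&0&\text{ in }\Omega,\\
\partial_yu_0'&\to&-\pb&\text{ as }y\to\infty,\\
u_0'\geq0,\ p:=\partial_\nn u_0'+\gamma\geq0\text{ and }u_0'\,p&=&0&\text{ on }\Gamma
\end{array}
\right.
\end{equation}
(see Proposition~\ref{deriv}). Let $\Lambda:=(-\Delta_x)^{1/2}$. By Boussinesq's formula~\cite[Chapter~3]{JOHN}, if $\gamma=\frac{E^*}2\Lambda h$, then $p$ is the pressure between a three-dimensional isotropic elastic half-space and the rigid surface $h$, and the trace of $u_0'$ is a multiple of the gap. With $\sigma^2:=\Var\gamma(0)$ we then have $\kappa=2\sigma A/\pb$. Our objective is to compute the density $A$ of $\{u_0'=0\}$ and the law of $p$.

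The maximum principle bounds $p$ from above by an approximation of Persson's absorbed Brownian motion. The balance of forces says that both have mean $\pb$, which turns this bound into an approximate equality. To reach $\kappa$, every error must be small compared with $\pb$, however small $\pb$ is. This is obtained from a sensitivity estimate for the pressure with respect to $\gamma$ (Proposition~\ref{response}), which relies on the concavity of the pressure at a contact point. At extremely small loads the long wavelengths create isolated summits, and we compare the solution near them with Hertz solutions.

\paragraph{Main result.}
Let $\eta^2$ be the largest variance carried by one octave of the spectrum of $\gamma$. Theorem~\ref{main} states that
$$
A=(1+o(1))\erf\Big(\frac{\pb}{\sqrt2\,s}\Big),
$$
and gives the law of the pressure, in four situations.
\begin{enumerate}[label=(\roman*)]
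\item For arbitrary spectra with $\eta/\pb\to0$, it holds with $s=\sigma$. This is Persson's formula.
\item For self-affine surfaces without long-wavelength cutoff and with Hurst exponent $H\to1$, it holds with $s=\sigma$, uniformly in the load.
\item For a fixed isotropic surface with spectrum in an annulus and $\pb\to0$, it holds with $s=2\sigma/\pi$. This is the formula of Bush, Gibson and Thomas.
\item For $H=1$ and a ratio of cutoffs $\zeta\to\infty$, it holds uniformly in the load with
\begin{equation}\label{theta}
s^2=\Big(1-\theta+\frac{4\theta}{\pi^2}\Big)\sigma^2,\qquad
\theta:=\min\Big\{1,\frac{\log\log(e+\sigma/\pb)}{2\log\zeta}\Big\}.
\end{equation}
\end{enumerate}
In the last case, when $\pb/\sigma\to0$,
$$
\frac1{\kappa^2}=(1-\theta)\,\frac\pi8+\theta\,\frac1{2\pi}+o(1).
$$
Thus $\kappa$ is not a universal constant. The limits of small load and of wide spectrum do not commute, the two classical theories give the two iterated limits, and every value between them occurs.

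\paragraph{Organization of the paper.}
Section~\ref{notions} collects the tools and fixes the framework. In Section~\ref{bvp} we define the boundary value problems. Section~\ref{sens} contains the sensitivity analysis and ends with Theorem~\ref{main}. Section~\ref{lognormal} returns to the Tresca problem with a perturbation of finite size. The stationary solutions are constructed in Appendix~\ref{app}.

\section{Notions from Gaussian Analysis and Functional Framework}\label{notions}
The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. Asymptotic statements concern a sequence of problems, whose index is omitted.

\subsection{Notions from Gaussian Analysis}
We use the Cameron--Martin formula, the inequalities of Anderson, Dudley and Sudakov, and Gaussian concentration (see~\cite{AT,BOG}). The last one says that an almost surely finite measurable functional $F$ which is $L$-Lipschitz along the Cameron--Martin space satisfies $\Var F\leq L^2$ and $\PP(F\leq\E F-z)\leq e^{-z^2/(2L^2)}$ for $z\geq0$. The next result is due to Pr\'ekopa~\cite{PREK} and Borell~\cite{BOR}.

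\begin{myProp}\label{prekopa}
Let $\gamma$ be a Gaussian random element of a separable Banach space $\X$ and let $F:\R^n\times\X\to[0,\infty)$ be Borel and log-concave. If the function $a\mapsto\E F(a,\gamma)$ is finite, then it is log-concave.
\end{myProp}

\begin{myLem}\label{tail}
Let $Z\geq0$ have mean $m\in(0,\infty)$, and let $z\mapsto\PP(Z\geq z)$ be log-concave on $[0,\infty)$. Then $\PP(Z<z)\leq2z/m$ for all $z>0$, and $\E Z^2\leq Cm^2$.
\end{myLem}
\begin{proof}
If $\PP(Z\geq z)=e^{-\alpha}$, then $\PP(Z\geq z')\leq e^{-\alpha z'/z}$ for $z'\geq z$, so $m\leq z+z/\alpha$. For $z\leq m/2$ this gives $\PP(Z<z)\leq\alpha\leq2z/m$, and the first bound is trivial otherwise. For $z=2m$ we have $\alpha\geq\log2$, which gives the second bound.
\end{proof}

Let $B$ be a standard Brownian motion, $\bN$ a standard Gaussian vector of $\R^3$ and $\be$ a unit vector. For $a,v\geq0$ set
$$
\beta_v(a):=(a+B_v)\,\one\{a+B_t>0\text{ for all }t\leq v\}.
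$$
This variable is nondecreasing in $a$ and has mean $a$. For $a>0$, its law under $a^{-1}\beta_v(a)\PP$ is that of $|a\be+\sqrt v\,\bN|$, the three-dimensional Bessel process at time $v$. The next lemma, of a type classical since~\cite{UCH}, allows the absorbing barrier to recede slowly. The use of positive correlation follows an idea found in~\cite{DSW}.

\begin{myLem}\label{barrier}
Let $K\geq1$, $K_t:=(K^4+t)^{1/4}$ and
$$
\beta^*_v(a):=(a+B_v+6K_v)\,\one\{a+B_t+6K_t>0\text{ for all }t\leq v\}.
$$
Then $\beta_v^*(a)\geq\beta_v(a)$ and $\E\beta_v^*(a)\leq(a+6K)e^{C/K}$ for all $a,v\geq0$.
\end{myLem}
\begin{proof}
The first inequality is clear. Let $\tau$ be the first zero of $a+B_t+6K_t$. By optional stopping,
$$
\E\beta_v^*(a)=a+6K+6\int_0^vK_t'\,\PP(\tau>t)\dd t.
$$
Both $B_t^+$ and $\one_{\tau>t}$ are nondecreasing functions of the increments of $B$. Harris' inequality gives $\E\beta_t^*(a)\geq\E[B_t^+\one_{\tau>t}]\geq\sqrt{t/(2\pi)}\,\PP(\tau>t)$. Since $\int_0^\infty K_t't^{-1/2}\dd t=C/K$, Gronwall's lemma concludes the proof.
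\end{proof}

\subsection{Functional Framework}
Let $\X$ be the separable Banach space of continuous functions $f$ on $\R^2$ such that $(1+|x|)^{-1/2}f(x)$ vanishes at infinity, with the weighted supremum norm. Throughout the paper, $\gamma$ is a centered Gaussian field with
$$
\E[\gamma(x)\gamma(x')]=\int e^{i\xi\cdot(x-x')}\dd\nu(\xi),
$$
where $\nu$ is a finite symmetric measure with compact support and no atoms. Its paths are smooth and $O(\sqrt{\log|x|})$ at infinity, and it is ergodic by Maruyama's theorem. We call $\gamma$ \textit{isotropic} if $\nu$ is rotation invariant.

For a bounded even real function $b$, let $b(D)\gamma$ be the field obtained by applying the Fourier multiplier $b$. Set
$$
\gamma^r:=\one_{|D|\leq r}\,\gamma,\qquad\sigma(r)^2:=\nu(|\xi|\leq r),\qquad\eta^2:=\sup_{r>0}\nu(r<|\xi|\leq2r),
$$
and $\sigma:=\sigma(\infty)$. Disjoint frequency bands give independent fields.

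A \textit{stationary field} is a field of the form $f(x)=\mathsf f(\gamma(x+\cdot))$ with $\mathsf f$ Borel. Inside an expectation or a probability, $f$ stands for $f(0)$. Let $P_y$ be the convolution with the Poisson kernel $\frac{y}{2\pi}(y^2+|x|^2)^{-3/2}$. Through stationary fields, $(P_y)$ acts on $\LL^2(\PP)$ as a symmetric Markov semigroup with generator $-\Lambda$. We average at the length scale $1/\lambda$ by
$$
M_\lambda:=\lambda(\Lambda+\lambda)^{-1}=\int_0^\infty\lambda e^{-\lambda y}P_y\dd y,\qquad M_\infty:=\mathrm{Id}.
$$
In $\LL^2(\PP)$ we have $M_\lambda f\to f$ as $\lambda\to\infty$ and, by ergodicity, $M_\lambda f\to\E f$ as $\lambda\to0$.

Let $(X_y)_{y\geq0}$ be the Cauchy process, whose semigroup is $(P_y)$, and let $\bE_x$ be the expectation when $X_0=x$. Let $f$ be a Borel function with $|f|$ bounded by an element of $\X$. Then $z:=(\Lambda+\lambda)^{-1}f$ is continuous and satisfies Dynkin's formulas
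\begin{equation}\label{dynkin}
\begin{aligned}
z(x)&=\bE_x\Big[e^{-\lambda\tau}z(X_\tau)+\int_0^\tau e^{-\lambda y}f(X_y)\dd y\Big],\\
z(x)&=\bE_x\Big[z(X_\tau)+\int_0^\tau\Lambda z(X_y)\dd y\Big],
\end{aligned}
\end{equation}
the first for all stopping times and the second for bounded ones. We define
$$
W[f](x):=\sup_{\tau\text{ bounded}}\bE_x\int_0^\tau-f(X_y)\dd y\in[0,\infty],\qquad I(z):=\frac1{2\pi}\int_{\R^2}\frac{z(x)}{|x|^3}\dd x.
$$
For $z\geq0$, the quotient $P_yz(0)/y$ increases to $I(z)$ as $y$ decreases to $0$. The map $W$ is sublinear and nonincreasing in $f$, and lower semicontinuous in $(f,x)\in\X\times\R^2$. Hence
$$
\sfp[f]:=f(0)-I(W[f])\in[-\infty,\infty)
$$
is a \textit{concave} Borel functional on $\X$, equal to $-\infty$ when $W[f](0)>0$.

\section{Main Result}

\subsection{The Stationary Boundary Value Problems}\label{bvp}

\subsubsection{A Signorini Problem}
A \textit{datum} is a stationary field $q\in\LL^2(\PP)$ with paths in $\X$ and $\E q>0$.

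\begin{myDefn}[Solution to the Signorini problem]
A solution with datum $q$ is a pair $(w,p)$ of nonnegative stationary fields such that $w$ is continuous, $pw=0$ almost everywhere, $\E p=\E q$, and
\begin{equation}\label{sol}
w=P_yw+\int_0^yP_{y'}(p-q)\dd y'\qquad\text{on }\Gamma,\text{ for all }y>0.
\end{equation}
Its \emph{contact fraction} is $A:=\PP(w=0)$.
\end{myDefn}

Equation~\eqref{sol} says that the harmonic extension $P_yw$ has normal derivative $p-q$, and $\E p=\E q$ is the balance of forces. For $q=\pb+\gamma$, the function $u_0':=P_yw-\pb y$ therefore solves~\eqref{SP}. By the ergodic theorem, $A$ is almost surely the density of $\{w=0\}$. The next proposition is proved in Appendix~\ref{app}.

\begin{myProp}\label{exist}
Every datum $q$ admits a unique solution $(w,p)$, and the following properties hold, the first three almost surely.
\begin{enumerate}[label=(\alph*)]
\item $w=W[q]$ and $W[q-p]\leq w$.
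\item $p(0)=\sfp[q]^+\leq q(0)^+$, and $w(0)=0$ if and only if $\sfp[q]\geq0$.
\item If $w(0)=0$, then $\lambda\in(0,\infty]\mapsto M_\lambda(q-p)(0)$ is nonnegative and nondecreasing.
\item Let $\tilde p$ be the pressure for another datum $q+\Lambda h$, where $h$ is a centered stationary field in the domain of $\Lambda$. Then $\E[(\tilde p-p)M_\lambda(\tilde p-p)]\leq\lambda\,\E[(\tilde p-p)h]$ for all $\lambda>0$.
\end{enumerate}
\end{myProp}

\subsubsection{A Tresca Friction Problem}\label{tresca}
Let $g>0$ be a datum, let $0\leq k<\E g$, and let $(w,p)$ be the solution with datum $g-k$. The harmonic function $u:=ky+P_yw$ has trace $w\geq0$, and $\partial_\nn u=p-g\in[-g,0]$ by Proposition~\ref{exist}(b). Moreover $u\partial_\nn u+g|u|=pw=0$ on $\Gamma$. So $u$ satisfies the Tresca law with threshold $g$ and remote shear $k$, and it slips in the direction of the shear. We call it the solution to the Tresca problem, and we call $\PP(w=0)$ its \textit{stick fraction}. The next statement is the counterpart, in this setting, of the main theorem of~\cite{BCJ}.

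\begin{myProp}\label{deriv}
Let $u_t$ solve~\eqref{TP}. As $t\to0^+$, almost surely $(u_t-u_0)/t\to u_0'$ locally uniformly in $\overline\Omega$. The stick fraction of $u_t$ tends to the contact fraction $A$ of~\eqref{SP}.
\end{myProp}
\begin{proof}
The trace of $u_t/t$ is $W[q_t]$, where $q_t:=\pb+(e^{t\gamma}-1)/t$ decreases to $\pb+\gamma$ as $t$ decreases to $0$. Exchanging two suprema shows that $W[q_t]$ increases to $W[\pb+\gamma]$. The first claim follows from Dini's theorem. The second holds because the zero sets decrease to that of the limit.
\end{proof}

\subsection{Sensitivity Analysis of the Contact Pressure}\label{sens}
In this section $q=\pb+\gamma$. We sample the interface according to the force it carries, that is, under the probability $\Q:=\pb^{-1}p(0)\,\PP$. Variances always refer to $\PP$. Set
$$
\|f\|_\lambda^2:=\pb^{-1}\E[fM_\lambda f],\qquad\Pi(\lambda):=\|p\|_\lambda^2=\EQ[M_\lambda p].
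$$
Thus $\Pi(\lambda)$ is the typical pressure seen at resolution $1/\lambda$. By the spectral theorem, $\Pi$ is continuous and nondecreasing from $\Pi(0^+)=\pb$ to $\Pi(\infty)=\E p^2/\pb$, and $\Pi(\lambda)/\lambda$ is nonincreasing. Proposition~\ref{exist}(c) gives, $\Q$-almost surely at the origin,
\begin{equation}\label{star}
0\leq M_\mu p\leq M_\lambda p+(M_\mu-M_\lambda)\gamma\qquad\text{for }0<\lambda\leq\mu\leq\infty.
\end{equation}
The objects attached to the datum $\pb+\gamma^r$ are denoted by $p^r,A^r,\Q^r,\Pi^r$, and we set $\Theta(r):=\Pi^r(r)$.

\subsubsection{Response to a Perturbation of the Datum}

\begin{myLem}\label{convex}
The following properties hold.
\begin{enumerate}[label=(\alph*)]
\item The function $z\mapsto\PP(\sfp[q]\geq z)$ is log-concave, and $\pb\leq A\,\Pi(\infty)\leq C\pb$.
\item $\Q(M_\lambda p<z)\leq2z/\Pi(\lambda)$ for all $z,\lambda>0$.
\item Let $Z=b(D)\gamma(0)$ and $\phi:=\E[Z\gamma(\cdot)]$. For all $t\in\R$,
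$$
\pb^{-1}\E\big[\sfp[q+t\phi]^+\big]=\EQ\,e^{tZ-t^2\Var Z/2}\leq e^{t\EQ Z}.
$$
In particular $\EQ|Z-\EQ Z|^8\leq C(\Var Z)^4$.
\end{enumerate}
\end{myLem}
\begin{proof}
We apply Proposition~\ref{prekopa} three times. The function $\one_{\sfp[q]\geq z}$ gives the log-concavity in (a). Given contact, $p(0)$ has mean $\pb/A$, so the two bounds follow from the Cauchy--Schwarz inequality and Lemma~\ref{tail}.

Integrating~\eqref{sol} against $\lambda^2e^{-\lambda y}$ gives
\begin{equation}\label{resolv}
M_\lambda(p-q)=\lambda(w-M_\lambda w).
\end{equation}
So $M_\lambda p(0)$ agrees $\Q$-almost surely with the concave functional $F[q]:=M_\lambda q(0)-\lambda M_\lambda W[q](0)$. The function $\sfp[q]^+\one_{F[q]\geq z}$ and Lemma~\ref{tail} give (b).

The equality in (c) is the Cameron--Martin formula. Its left side is log-concave in $t$, and its logarithm has value $0$ and derivative $\EQ Z$ at $t=0$.
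\end{proof}

The next estimate is the key to uniformity in the load.

\begin{myProp}\label{response}
For $Z=b(D)\gamma(0)$, it holds that
$$
|\EQ Z|\leq C\int\frac{|b(\xi)|}{\Pi(|\xi|)}\dd\nu(\xi).
$$
\end{myProp}
\begin{proof}
Split $b$ into octaves and use $\Pi(2\lambda)\leq2\Pi(\lambda)$. By linearity, it is enough to prove $|\EQ Z|\leq\log2$ when $b$ is supported in $\{|\xi|\geq\lambda\}$ and $\int|b|\dd\nu=\delta/3$, where $\delta:=\Pi(\lambda)/32$. In that case $\phi:=\E[Z\gamma(\cdot)]$ satisfies $|\phi|\leq\delta/3$, and $\phi=\Lambda\Phi$ with $|\Phi|\leq\delta/(3\lambda)$. We show that half of the force survives the perturbation $\phi$.

Lemma~\ref{killed}, applied to $p-\delta$, provides stationary fields $z\geq0$ and $0\leq m\leq p$ with
$$
(\Lambda+\lambda)z=m-p+\delta,\qquad mz=0.
$$
Since $0\leq\lambda\E[pz]=\delta\pb-\E[(p-m)M_\lambda p]$, Lemma~\ref{convex}(b) gives
$$
\E[p-m]\leq\pb\,\Q(M_\lambda p<4\delta)+\frac{\E[(p-m)M_\lambda p]}{4\delta}\leq\frac\pb2 .
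$$

We claim that $W[p+\phi]\leq z$. Let $\tau$ be a bounded stopping time, and let $\tau'$ be the minimum of $\tau$ and of the first time when $\lambda z(X_y)\geq2\delta/3$. Before $\tau'$ we have $\Lambda z\geq-p+\delta/3\geq-(p+\phi)$. Hence, by~\eqref{dynkin},
$$
\bE_x\int_0^{\tau'}-(p+\phi)(X_y)\dd y\leq z(x)-\bE_xz(X_{\tau'}).
$$
After $\tau'$ we only use $p\geq0$:
$$
\bE_x\int_{\tau'}^\tau-(p+\phi)(X_y)\dd y\leq\bE_x[\Phi(X_\tau)-\Phi(X_{\tau'})]\leq\frac{2\delta}{3\lambda}\bE_x\one_{\tau'<\tau}\leq\bE_xz(X_{\tau'}).
$$
The sum of these inequalities proves the claim.

Therefore $W[q+\phi]\leq W[q-p]+W[p+\phi]\leq w+z$. On $\{m(0)>0\}$ we have $z(0)=0$ and $p(0)=\sfp[q]$, so Lemma~\ref{killed} yields
$$
\sfp[q+\phi]\geq p(0)+\phi(0)-I(z)=m(0)+\delta+\phi(0)\geq m(0).
$$
By Lemma~\ref{convex}(c), $e^{\EQ Z}\geq\E m/\pb\geq1/2$. The same applies to $-Z$.
\end{proof}

\begin{myLem}\label{drift}
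It holds that $\EQ|p-\pb|\leq C\sigma$. Moreover, for $0<r\leq\mu$, the variable $Y_\mu:=M_\mu\gamma(0)-\gamma^\mu(0)$ satisfies
\begin{equation}\label{Y}
\Var Y_\mu\leq C\eta^2,\qquad|\EQ Y_\mu|\leq C\,\frac{\eta^2+\sigma(r)^2\,r/\mu}{\Pi(r)}.
\end{equation}
If $\gamma=\gamma^\mu$, then $\Pi(\infty)-\Pi(\mu)\leq|\EQ Y_\mu|$.
\end{myLem}
\begin{proof}
By~\eqref{star}, $\Pi(\infty)-\Pi(\lambda)\leq\EQ[\gamma-M_\lambda\gamma]$. This gives the last claim. With Proposition~\ref{response} and the two monotonicity properties of $\Pi$, it also gives
$$
\Pi(\infty)-\Pi(\lambda)\leq C\int\frac{\min\{1,|\xi|/\lambda\}}{\Pi(|\xi|)}\dd\nu\leq\frac{C\sigma^2}{\Pi(\lambda)}.
$$
If $\Pi(\infty)>\pb+\sigma$, choose $\lambda$ with $\Pi(\lambda)=\pb+\sigma$. In all cases $\EQ p=\Pi(\infty)\leq\pb+C\sigma$. Furthermore $\EQ(\pb-p)^+\leq\E(\pb-p)^+=\E(p-\pb)^+\leq\sigma$, because $p\leq q^+$. This proves the first claim.

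The multiplier of $Y_\mu$ is bounded by $\min\{|\xi|/\mu,\mu/|\xi|\}$, whose $\nu$-integral is at most $4\eta^2$. We obtain~\eqref{Y} from Proposition~\ref{response}, using $\Pi(|\xi|)\geq\Pi(r)$ for $|\xi|>r$ and $|\xi|/\Pi(|\xi|)\leq r/\Pi(r)$ for $|\xi|\leq r$.
\end{proof}

\subsubsection{Addition of Short Wavelengths}
We first show that short wavelengths hardly affect the averaged pressure.

\begin{myLem}\label{compare}
For all $r>0$, it holds that $\EQ|M_rp-M_rp^r|\leq C\eta$. If $\Theta(r)/\eta$ exceeds an absolute constant, then $|\Pi(r)-\Theta(r)|\leq C\eta$.
\end{myLem}
\begin{proof}
For $t\in[0,1]$, let $p_t$ be the pressure for the datum $\pb+\gamma^r+t(\gamma-\gamma^r)$. The field $h:=\Lambda^{-1}(\gamma-\gamma^r)$ is independent of $p_0=p^r$, and $\int_{|\xi|>r}|\xi|^{-1}\dd\nu\leq2\eta^2/r$. Proposition~\ref{exist}(d), and then Proposition~\ref{response} for this datum, give
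$$
\|p_t-p_0\|_r^2\leq r\,\pb^{-1}\E[p_t\,th]\leq C\eta^2/\|p_t\|_r^2.
$$
Thus $\|p_t-p_0\|_r\|p_t\|_r\leq C_1\eta$ for an absolute constant $C_1$.

The form $\mathcal E(f):=\|(\Lambda+r)^{1/2}f\|_{\LL^2(\PP)}^2$ satisfies $\mathcal E(|f|)\leq\mathcal E(f)$, since $(P_y)$ is Markovian. For $f:=M_r(p-p^r)$, the Cauchy--Schwarz inequality gives
$$
\E[p|f|]\leq\E[p(\Lambda+r)^{-1}p]^{1/2}\mathcal E(f)^{1/2}=\pb\,\|p\|_r\|p-p^r\|_r\leq C_1\pb\,\eta.
$$
This is the first claim.

By Proposition~\ref{exist}(b,d), $t\mapsto\|p_t\|_r$ is continuous. If $\Theta(r)=\|p_0\|_r^2>4C_1\eta$, it cannot take the value $\|p_0\|_r/2$. Hence $\|p^r\|_r\leq2\|p\|_r$, and $|\Pi(r)-\Theta(r)|\leq3\|p\|_r\|p-p^r\|_r\leq3C_1\eta$.
\end{proof}

We can now prove Persson's postulate, with an error which is small relative to the load. A Bessel process appears under a weighted measure in the same way in critical multiplicative chaos~\cite{DRSV}.

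\begin{myProp}\label{diffusion}
Consider a sequence of problems and numbers $0<r\leq\lambda$ such that
\begin{equation}\label{seed}
\eta+\sigma(r)\sqrt{r/\lambda}=o(\Theta(r)),
\end{equation}
and let $v:=\sigma^2-\sigma(\lambda)^2$. On an extension of the probability space there is a Brownian motion $B$, independent of $\gamma^\lambda$, such that
$$
\E\big|p(0)-\beta_v(p^\lambda(0))\big|=o(\pb).
$$
Consequently, up to a factor tending to $1$ and outside an event of vanishing probability, $p(0)$ has under $\Q$ the law of $|a\be+\sqrt v\,\bN|$, where $a$ is independent of $\bN$ and has the law of $p^\lambda(0)$ under $\Q^\lambda$.
\end{myProp}
\begin{proof}
By homogeneity we may assume $\eta=1$, so that $\Theta:=\Theta(r)\to\infty$. Lemma~\ref{compare}, applied to $\gamma$ and to $\gamma^\lambda$, gives $\Pi(r)\sim\Pi^\lambda(r)\sim\Theta$.

For $j\geq0$ let $\lambda_j:=2^j\lambda$ and $v_j:=\sigma(\lambda_j)^2-\sigma(\lambda)^2$. Define $B_{v_j}:=\gamma^{\lambda_j}(0)-\gamma^\lambda(0)$ and interpolate with Brownian bridges independent of $\gamma$. Set $F:=M_\lambda p^\lambda(0)$, which has mean $\pb$ and is independent of $B$. By~\eqref{Y} and~\eqref{seed}, we can choose $K\to\infty$ with $\sup_j|\EQ Y_{\lambda_j}|\leq K=o(\Theta)$. Let $K_t$ and $\beta_v^*$ be as in Lemma~\ref{barrier}.

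\textit{Step 1: a good event.} With $\Q$-probability tending to $1$,
\begin{equation}\label{good}
|M_\lambda p(0)-F|\leq K,\qquad F\geq\sqrt{K\Theta},\qquad|Y_{\lambda_j}|\leq2K_{v_j}\ \text{ for all }j,
\end{equation}
and, for all $j$, the bridge over $[v_j,v_{j+1}]$ is smaller than $K_{v_j}$ in absolute value. Indeed the first inequality follows from Lemma~\ref{compare}. The second then follows from Lemma~\ref{convex}(b), since $\Pi(\lambda)\geq\Pi(r)$.

For the third, group the indices $j$ according to the integer part $n$ of $v_j$. The frequencies between the extreme values of $\lambda_j$ in one group have $\nu$-mass at most $1$. The multipliers decay geometrically away from $\lambda_j$, so the sum of $\Var Y_{\lambda_j}$ over a group is at most $C$. By Lemma~\ref{convex}(c),
$$
\sum_j\Q\big(|Y_{\lambda_j}-\EQ Y_{\lambda_j}|>K_{v_j}\big)\leq C\sum_j\frac{(\Var Y_{\lambda_j})^4}{K_{v_j}^8}\leq C\sum_{n\geq0}\frac1{(K^4+n)^2}\to0.
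$$
The bridges have the same law under $\Q$ as under $\PP$. The same sum controls them, with $v_{j+1}-v_j$ in place of $\Var Y_{\lambda_j}$.

\textit{Step 2: an upper bound.} We have $(M_{\lambda_j}-M_\lambda)\gamma(0)=B_{v_j}+Y_{\lambda_j}-Y_\lambda$ and $(M_\infty-M_\lambda)\gamma(0)=B_v-Y_\lambda$. On the good event, \eqref{star} and~\eqref{good} give
$$
F+B_{v_j}+5K_{v_j}\geq0\ \text{ for all }j,\qquad p(0)\leq F+B_v+3K.
$$
Since $K_t$ is concave and increasing in $t$, it follows that $F+B_t+6K_t>0$ on $[0,v]$. So $p(0)\leq\beta_v^*(F)$ on the good event. Its complement contributes $o(\pb)$ to $\E p$. By Lemma~\ref{barrier},
$$
\E\big(p(0)-\beta_v(F)\big)^+\leq o(\pb)+\E\Big[\big((F+6K)e^{C/K}-F\big)\one_{F\geq\sqrt{K\Theta}}\Big]=o(\pb).
$$

\textit{Step 3: balance of forces.} Both $p(0)$ and $\beta_v(F)$ have mean $\pb$. Hence $\E|p(0)-\beta_v(F)|=o(\pb)$. It remains to replace $F$ by $p^\lambda(0)$. Since $\beta_v(a)$ is nondecreasing with mean $a$,
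$$
\E|\beta_v(F)-\beta_v(p^\lambda)|=\E|F-p^\lambda|=2\E(p^\lambda-F)^+\leq2\big(A^\lambda\,\E|p^\lambda-F|^2\big)^{1/2}.
$$
Lemma~\ref{convex}(a) gives $A^\lambda\leq C\pb/\Theta$. As $0\leq M_\lambda\leq\mathrm{Id}$ on $\LL^2(\PP)$, Lemma~\ref{drift} applied to $\gamma^\lambda$ gives
$$
\E|p^\lambda-F|^2\leq\pb\,\big(\Pi^\lambda(\infty)-\Pi^\lambda(\lambda)\big)=o(\pb\,\Theta).
$$
This proves the estimate. It implies that $\Q$ and $\pb^{-1}\beta_v(p^\lambda)\PP$ are close in total variation, and that $\beta_v(p^\lambda)/p\to1$ in $\Q$-probability. The last assertion follows.
\end{proof}

\subsubsection{Long Wavelengths at Very Small Loads}
All our limit laws have the following form.

\begin{myDefn}[Property $\mathcal L(s)$]
Given positive numbers $s$, a sequence of problems satisfies $\mathcal L(s)$ if, for every bounded Lipschitz function $f$,
$$
\EQ f\Big(\frac{p}{\pb+s}\Big)-\E f\Big(\frac{|\pb\,\be+s\bN|}{\pb+s}\Big)\to0.
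$$
\end{myDefn}

We recall the Hertz solution~\cite[Chapters~3 and~4]{JOHN}. Consider the paraboloid $a+b\cdot x-\frac\alpha2|x|^2$ with $\alpha>0$, whose maximum is $\delta=a+|b|^2/(2\alpha)$. Set
$$
p_V(x):=\frac{4\alpha}\pi\Big(\frac\delta\alpha-\Big|x-\frac b\alpha\Big|^2\Big)_+^{1/2},\qquad V:=\frac1{2\pi|x|}*p_V.
$$
The \textit{Hertz potential} $V\geq0$ equals the paraboloid on the disc $\{|x-b/\alpha|^2\leq\delta/\alpha\}$, which may be empty, and is strictly larger elsewhere. Moreover $(V-P_yV)/y\to p_V$ as $y\to0$. The origin belongs to the disc if and only if $2\alpha a\geq|b|^2$, and then $p_V(0)=\frac4\pi(\alpha a-|b|^2/2)^{1/2}$.

\begin{myProp}\label{hertz}
Consider a sequence of isotropic problems with $\pb\to0$, and let $T:=\sqrt{\log(1/\pb)}$. Assume that $\nu$ is supported in $\{1\leq|\xi|\leq\lambda\}$, that $\eta$ is bounded, that $\int|\xi|^{-2}\dd\nu$ is bounded away from $0$, and that
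\begin{equation}\label{H}
\lambda\leq T\log T,\qquad\lambda\sqrt{\log\log T}=o(T\sigma^2),\qquad\nu\big(|\xi|>T/\log^3T\big)=o(\sigma^2).
\end{equation}
Then $\mathcal L(2\sigma/\pi)$ holds, and $\liminf\Pi(T\sigma)/\sigma>0$.
\end{myProp}
\begin{proof}
Here the constants may depend on the sequence. Let $h:=\Lambda^{-1}\gamma$. Multiplying the datum by a factor bounded above and below, we may assume $\E h^2=1$ and $\log(1/\pb)=T^2+O(1)$. Then $1\leq\sigma^2\leq C\log T$. The covariance $\rho(x)=\int J_0(|\xi||x|)|\xi|^{-2}\dd\nu$ of $h$ satisfies
\begin{equation}\label{cov}
|\rho(x)|\leq|x|^{-1/2},\qquad|\nabla\rho(x)|\leq\sigma|x|^{-1/2},\qquad1-\rho(x)\geq c\min\{1,|x|^2\},
\end{equation}
by the corresponding bounds for Bessel functions. By~\eqref{dynkin} and~\eqref{sol}, the displacement $U:=h+w$ satisfies
\begin{equation}\label{U}
U(x)=\sup_{\tau\text{ bounded}}\bE_x[h(X_\tau)-\pb\tau],\qquad U-P_yU=\int_0^yP_{y'}(p-\pb)\dd y'.
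\end{equation}

\textit{Step 1: the displacement is almost constant.} Add to $h$ a function $\phi$ of Cameron--Martin norm $1$. Then $U(x)$ increases by at most $\sup_\tau\bE_0\phi(x+X_\tau)$. This is a supremum of continuous functions of $x$, hence of countably many of them. So $P_yU(0)$ increases by at most $\sup_\omega\int\phi\dd\omega$, where $\omega$ ranges over the laws of the stopped Cauchy process started from the Poisson kernel at height $y$.

The function $|\cdot-x'|^{-1}$ is excessive and $P_y|\cdot|^{-1}\leq1/y$. Hence $\iint|x-x'|^{-1}\dd\omega\dd\omega\leq1/y$. By~\eqref{cov} and Jensen's inequality,
$$
\Big(\int\phi\dd\omega\Big)^2\leq\iint\rho(x-x')\dd\omega\dd\omega\leq y^{-1/2}.
$$
Thus $\Var P_yU(0)\leq y^{-1/2}$. By~\eqref{U} and Lemma~\ref{drift}, $\E|U-P_yU|^2\leq Cy^2\pb\sigma$. Taking $y=\pb^{-1/4}$ and setting $\ell:=\E U$, we get $\E|U-\ell|\leq C\pb^{1/16}$.

Next we use~\eqref{U} with $y=1$. The kernel of $\int_0^1P_y\dd y$ is at most $\min\{|x|^{-1},|x|^{-3}\}$, so
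$$
\sup_{|x|\leq1}|U-\ell|\leq CP_1\big(|U-\ell|+|p-\pb|\big)(0)+C\|p-\pb\|_{\LL^3(|x|\leq2)}.
$$
Since $\E p^3\leq\pb^{1/2}(\E|q|^5)^{1/2}$, it follows that
\begin{equation}\label{flat}
\E\sup_{|x|\leq1}|U-\ell|\leq C\pb^{1/16},
\end{equation}
which is smaller than any negative power of $T$.

Finally $cT\leq\ell\leq CT$. For the lower bound, take $\lfloor\pb^{-1/16}\rfloor$ points $x_j$ at mutual distances at least $1$. Sudakov's inequality and $h\leq U$ give $cT\leq\E\max_jh(x_j)\leq\ell+C$. For the upper bound, $w(0)=U(0)-h(0)$ is $2$-Lipschitz with mean $\ell$. So $A\leq e^{-\ell^2/8}$, while $\pb^2\leq A\,\E q^2$.

\textit{Step 2: the shape of a summit.} We use the classical description of a Gaussian field near a high point (see, e.g.,~\cite{LIND}). Fix $(a,b)\in\R\times\R^2$. Conditioned on $h(0)=\ell+a/\ell$ and $\nabla h(0)=\sigma b$, the field $h$ has the law of
$$
h^*:=\ell\rho+\psi,\qquad\psi:=h+\Big(\frac a\ell-h(0)\Big)\rho+\frac2{\sigma^2}\big(\nabla h(0)-\sigma b\big)\cdot\nabla\rho.
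$$
Let $q^*,p^*,U^*$ be the corresponding objects. For almost every $(a,b)$ they inherit the almost sure properties of $q,p,U$, and we only consider such pairs. Set
$$
\tilde h(x):=\ell\Big(h^*\Big(\frac x{\ell\sigma}\Big)-\ell\Big),\qquad\tilde U(x):=\ell\Big(U^*\Big(\frac x{\ell\sigma}\Big)-\ell\Big).
$$
Then $\tilde h(0)=a$ and $\nabla\tilde h(0)=b$. The function $\tilde U$ satisfies the second identity in~\eqref{U}, with $p-\pb$ replaced by the dilation of $(p^*-\pb)/\sigma$.

Let $r_1:=T^{-1}\log^2T$. The last condition in~\eqref{H} gives $1-\rho(x)=(1+o(1))\sigma^2|x|^2/4$ uniformly for $|x|\leq r_1$. By Dudley's inequality, the supremum over a disc of radius $r$ of a stationary Gaussian field with unit variance and frequencies at most $\lambda$ has mean at most $C\sqrt{\log(2+\lambda r)}$. Since $\eta$ is bounded, $\E|D^2h|^2\leq C\lambda^2$ and $|D^3\rho|\leq C\lambda$. Also $|\nabla\rho|\leq\sigma$ and $|D^2\rho|\leq\sigma^2$. Hence, in probability,
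\begin{gather*}
\sup_{|x|\leq r_1}|D^2\psi|=O\big(\sigma^2+\lambda\sqrt{\log\log T}\big)=o(\ell\sigma^2),\\
\sup_{|x|\leq1}|\nabla\psi|=O(\log T),\qquad\sup_{|x|\leq T^5}|\psi|=O\big(\sqrt{\log T}\big).
\end{gather*}
Fix a small $\eps>0$, and set $\alpha_\pm:=\frac12\pm\eps$, $R_1:=\ell\sigma r_1\to\infty$ and $R:=\ell\sigma T^5$. These bounds and~\eqref{cov} show that, with probability tending to $1$,
\begin{equation}\label{shape}
\begin{gathered}
a+b\cdot x-\tfrac{\alpha_+}2|x|^2\leq\tilde h(x)\leq a+b\cdot x-\tfrac{\alpha_-}2|x|^2\quad\text{for }|x|\leq R_1,\\
\tilde h(x)\leq0\quad\text{for }R_1\leq|x|\leq R.
\end{gathered}
\end{equation}
With probability tending to $1$ we also have $|h^*-h|\leq2\ell|x|^{-1/2}$. The right side is excessive, so $|U^*-U|\leq2\ell|x|^{-1/2}$ by~\eqref{U}. Since $\ell^2T^{-5/2}\to0$, \eqref{flat} and a covering by unit discs give, in probability,
\begin{equation}\label{far}
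\sup_{R\leq|x|\leq3R}|\tilde U|\to0,\qquad R\int_{|x|\geq3R}\frac{|\tilde U(x)|}{|x|^3}\dd x\to0.
\end{equation}

\textit{Step 3: comparison with Hertz potentials.} Let $V^+$ and $V^-$ be the Hertz potentials of $a-\eps+b\cdot x-\frac{\alpha_-}2|x|^2$ and of $a+\eps+b\cdot x-\frac{\alpha_+}2|x|^2$, respectively. We claim that, with probability tending to $1$,
\begin{equation}\label{sandwich}
V^--\eps\leq\tilde U\leq V^++\eps\qquad\text{for }|x|\leq3R.
\end{equation}
Let $f$ be either $\tilde U-V^+-\eps$ or $V^--\eps-\tilde U$. Suppose that its maximum over $\{|x|\leq3R\}$ is positive and attained at $x_0$. By~\eqref{far} and the decay of $V^-$, we have $f\leq-\eps/2$ for $R\leq|x|\leq3R$. Hence $|x_0|<R$, and~\eqref{far} gives
\begin{align*}
\liminf_{y\to0}\frac{f(x_0)-P_yf(x_0)}y&\geq\frac1{2\pi}\int_{|x|\geq2R}\frac{f(x_0)-f(x)}{|x-x_0|^3}\dd x\geq\frac{c\eps-o(1)}R.
\end{align*}
In the first case, $x_0$ is not a contact point by~\eqref{shape}. The pressure then vanishes almost everywhere near $x_0$, and the left side is at most $0$. In the second case, $x_0$ lies outside the disc of $V^-$, by~\eqref{shape} and $\tilde U\geq\tilde h$. The left side is then at most $\pb/\sigma=o(1/R)$. Both cases are contradictory, which proves~\eqref{sandwich}.

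If $a<|b|^2$ and $\eps$ is small, then $V^-(0)>a+\eps$. So $\tilde U(0)>\tilde h(0)$, and the origin is not in contact.

If $a>|b|^2$ and $\eps$ is small, both barriers in~\eqref{sandwich} equal $a$ at the origin, which is therefore in contact. The quantity $(\sfp[q^*]-\pb)/\sigma=\lim_{y\to0}(\tilde U-P_y\tilde U)(0)/y$ then lies between $p_{V^+}(0)-o(1)$ and $p_{V^-}(0)+o(1)$. Letting $\eps\to0$, we obtain
$$
\frac{\sfp[q^*]}\sigma\to\frac2\pi\sqrt{2(a-|b|^2)}\qquad\text{in probability.}
$$
In the same way, for a fixed small $\eps$,
\begin{equation}\label{resolved}
\frac{M_{\ell\sigma}p^*(0)-\pb}\sigma=(\tilde U-M_1\tilde U)(0)\geq M_1p_{V^+}(0)-o(1),\qquad M_1p_{V^+}(0)>0.
\end{equation}

\textit{Step 4: integration over the summits.} For $z\geq0$ let
$$
\Psi(a,b,z):=e^{-a-a^2/(2\ell^2)-|b|^2}\,\PP(\sfp[q^*]\geq\sigma z).
$$
Up to a factor independent of $z$, its integral in $(a,b)$ is $\PP(\sfp[q]\geq\sigma z)$. Since $q^*$ is a Gaussian field plus an affine function of $(a,b)$, Proposition~\ref{prekopa} shows that $\Psi$ is log-concave. By Step~3 it converges almost everywhere to the nonzero integrable function
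$$
e^{-a-|b|^2}\,\one\{a>|b|^2+\pi^2z^2/8\}.
$$
The functions $\Psi$ eventually share an exponentially decaying majorant. Indeed, convergence at the vertices of a simplex gives $\Psi\geq c$ on a fixed ball. The convex sets $\{\Psi\geq c/2\}$ contain this ball and eventually avoid a fine finite net of a large sphere, so they stay bounded. Log-concavity gives exponential decay outside a bounded set, and $\Psi\leq e^{-a}$ inside it.

For bounded Lipschitz $f$ we have $\E[pf(p/\sigma)]=\sigma\int_0^\infty(zf(z))'\,\PP(\sfp[q]\geq\sigma z)\dd z$. Dominated convergence shows that the law of $p/\sigma$ under $\Q$ converges to the density proportional to $z^2e^{-\pi^2z^2/8}$. This is the law of $\frac2\pi|\bN|$, so $\mathcal L(2\sigma/\pi)$ holds. Fatou's lemma and~\eqref{resolved} give $\liminf\Pi(\ell\sigma)/\sigma>0$. Since $\ell\leq CT$, the proof is complete.
\end{proof}

\subsubsection{The Area--Load Laws}
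A self-affine surface with Hurst exponent $H$ has a height spectrum proportional to $|\xi|^{-2-2H}$ between its cutoffs. The corresponding measure $\nu$ has a density proportional to $|\xi|^{-2H}$.

\begin{myTheorem}\label{main}
Consider a sequence of problems~\eqref{SP} with $\sigma>0$, in one of the following situations.
\begin{enumerate}[label=(\roman*)]
\item $\eta/\pb\to0$, and $s:=\sigma$.
\item $\nu$ is proportional to $|\xi|^{-2H}\one_{|\xi|\leq1}\dd\xi$ with $H\to1^-$, the loads $\pb>0$ are arbitrary, and $s:=\sigma$.
\item $\nu$ is a fixed isotropic measure whose support does not contain $0$, $\pb\to0$, and $s:=2\sigma/\pi$.
\item $\nu$ is proportional to $|\xi|^{-2}\one_{1\leq|\xi|\leq\zeta}\dd\xi$ with $\zeta\to\infty$, the loads $\pb>0$ are arbitrary, and $s$ is given by~\eqref{theta}.
\end{enumerate}
Then the pressure satisfies $\mathcal L(s)$, and the contact fraction satisfies
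\begin{equation}\label{area}
\frac{A}{\erf\big(\pb/(\sqrt2\,s)\big)}\to1.
\end{equation}
\end{myTheorem}

\begin{myRem}\normalfont
After removing the weight $p$, the law in $\mathcal L(s)$ has a density proportional to $e^{-(z-\pb)^2/(2s^2)}-e^{-(z+\pb)^2/(2s^2)}$ on $z>0$. So the pressure on the contact set has Persson's distribution in all four cases, and only its width changes. If $\pb/\sigma\to0$, then~\eqref{area} reads $\kappa\sim\sqrt{8/\pi}\,\sigma/s$.
\end{myRem}

\begin{myRem}\normalfont
Case (i) needs neither isotropy nor gaps in the spectrum. Since $A$ is nondecreasing in $\pb$, it implies that $\sup_{\pb>0}|A-\erf(\pb/(\sqrt2\sigma))|\to0$ whenever $\eta/\sigma\to0$. In case (iv), $\theta$ is asymptotically the share of the slope variance carried by the wavelengths longer than a Hertzian contact.
\end{myRem}

\begin{proof}[Proof of Theorem~\ref{main}]
We may pass to subsequences throughout. We first show that $\mathcal L(s)$ implies~\eqref{area}. Normalize $\pb+s=1$ and assume $\pb\to\alpha\in[0,1]$. Let $Z:=|\alpha\be+(1-\alpha)\bN|$ and $G(z):=\PP(\sfp[q]\geq z)/\pb$. For $0<z<1$,
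$$
G(z)=\EQ[p^{-1}\one_{p\geq z}]\to\E[Z^{-1}\one_{Z\geq z}].
$$
By Lemma~\ref{convex}(a), $G(z)\leq G(0)\leq G(z)^2/G(2z)$. Letting $z\to0$ gives $A/\pb=G(0)\to\E Z^{-1}$. On the other hand
$$
\E|\pb\,\be+s\bN|^{-1}=\pb^{-1}\erf\big(\pb/(\sqrt2\,s)\big),
$$
and this also tends to $\E Z^{-1}$. It remains to prove $\mathcal L(s)$ in each case.

\textit{Case (i).} Choose $r=\lambda$ so small that $\sigma(r)\leq\eta$. Since $\Theta(r)\geq\pb$, condition~\eqref{seed} holds. We have $\E_{\Q^\lambda}|p^\lambda-\pb|\leq C\eta$ by Lemma~\ref{drift}, and $|\sqrt v-\sigma|\leq\eta$. Proposition~\ref{diffusion} gives $\mathcal L(\sigma)$.

\textit{Case (ii).} Normalize $\sigma=1$. Then $\sigma(r)=r^{1-H}$ for $r\leq1$, and $\eta^2\leq2(1-H)$. We indicate the load by a subscript. Since $\gamma^r$ has the law of $\sigma(r)\gamma(r\,\cdot)$,
\begin{equation}\label{scaling}
\Theta_{\pb}(r)=\sigma(r)\,\Theta_{\pb/\sigma(r)}(1).
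\end{equation}
We claim that, for $H$ close to $1$, $\Theta_{\pb}(1)\geq1$ for every $\pb>0$. This is clear for $\pb\geq1$. If the claim fails, there is a sequence with $H\to1$ and $\Theta_{\pb}(1)<1\leq\Theta_{2\pb}(1)$. Define $r$ by $\sigma(r)=1/2$ and let $\lambda:=r/(1-H)$. Then $\sigma(\lambda)\to1/2$, and $\Theta_{\pb}(r)\geq1/2$ by~\eqref{scaling}. So Proposition~\ref{diffusion} applies with $v\to3/4$. By Anderson's inequality and Fatou's lemma,
$$
\liminf\Pi(\infty)\geq\tfrac{\sqrt3}2\,\E|\bN|=\sqrt{6/\pi}>1.
$$
Lemmas~\ref{drift} and~\ref{compare} give $\Pi(\infty)-\Pi(1)\leq C(\eta^2+r)/\Pi(r)\to0$. As $\Pi(1)=\Theta_{\pb}(1)<1$, this is a contradiction, and the claim is proved.

Now let the loads be arbitrary. Define $r$ by $\sigma(r)=\sqrt\eta$ and let $\lambda:=r/(1-H)$. By the claim and~\eqref{scaling}, $\Theta(r)\geq\sqrt\eta$, so~\eqref{seed} holds. Since $\sigma(\lambda)\to0$, Lemma~\ref{drift} and Proposition~\ref{diffusion} give $\mathcal L(1)$.

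\textit{Case (iii).} After a dilation, $\nu$ is supported in a fixed annulus $\{1\leq|\xi|\leq\lambda\}$. Then~\eqref{H} is immediate and Proposition~\ref{hertz} applies.

\textit{Case (iv).} Normalize $\sigma(r)^2=\log r$ for $1\leq r\leq\zeta$, so that $\eta^2=\log2$. Replacing $\sigma/\pb$ by $1/\pb$ in~\eqref{theta} changes $\theta$ by $o(1)$. If $\pb\to\infty$, then $\theta\to0$ and case (i) applies.

Assume that $\pb$ has a finite positive limit, so that again $\theta\to0$. Take $r:=\log\zeta$ and $\lambda:=r^2$. Case (i), applied to $\gamma^r$ with the larger load $\sigma(r)^{1/2}$, shows that $A^r\to0$. Hence $\Pi^r(\infty)\geq\pb/A^r\to\infty$. Lemma~\ref{drift}, with its parameter $r$ sent to $0$, gives $\Theta(r)\geq\Pi^r(\infty)-C/\pb\to\infty$. So~\eqref{seed} holds. Since $\sigma(\lambda)=o(\sigma)$, Lemma~\ref{drift} and Proposition~\ref{diffusion} give $\mathcal L(\sigma)$.

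Assume finally that $\pb\to0$, and set
$$
T:=\sqrt{\log(1/\pb)},\qquad r:=T(\log T)^{2/3},\qquad\lambda:=T(\log T)^{3/4}.
$$
Proposition~\ref{hertz} applies to $\gamma^\mu$ whenever $2\leq\mu\leq\min\{\lambda,\zeta\}$. Indeed~\eqref{H} is trivial if $\mu\leq T/\log^3T$. Otherwise $\sigma(\mu)^2\sim\log T$, and the frequencies of $\gamma^\mu$ above $T/\log^3T$ have mass $O(\log\log T)$.

If $\zeta\leq\lambda$, then $\theta\to1$ and we take $\mu=\zeta$. If $\zeta>\lambda$, we first take $\mu=r$. As $r\geq T\sigma(r)$ eventually, we get $\Theta(r)\geq c\,\sigma(r)\to\infty$, and~\eqref{seed} holds. We then take $\mu=\lambda$, which shows that $p^\lambda/\sigma(\lambda)$ converges in law under $\Q^\lambda$ to $\frac2\pi|\bN'|$, where $\bN'$ is an independent copy of $\bN$. By Proposition~\ref{diffusion} and rotation invariance, $p$ is asymptotically distributed under $\Q$ as
$$
\Big|\tfrac2\pi\sigma(\lambda)\bN'+\sqrt{\sigma^2-\sigma(\lambda)^2}\,\bN\Big|.
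$$
This is the norm of a centered Gaussian vector whose coordinates have variance $\frac4{\pi^2}\sigma(\lambda)^2+\sigma^2-\sigma(\lambda)^2$. Since $\sigma(\lambda)^2/\sigma^2=\log\lambda/\log\zeta=\theta+o(1)$, the proof is complete.
\end{proof}

\section{The Tresca Problem with a Log-Normal Threshold}\label{lognormal}
By Proposition~\ref{deriv}, Theorem~\ref{main} gives the stick fraction of~\eqref{TP} for an infinitesimal perturbation of the threshold. For wide spectra, the balance of forces also handles perturbations of finite size. Let $\mathcal N$ be the standard normal distribution function.

\begin{myProp}\label{stick}
Fix $\sigma>0$ and $0<k<e^{\sigma^2/2}$. As $\eta\to0$, the stick fraction of the Tresca problem with threshold $g=e^\gamma$ and remote shear $k$ converges to
$$
\mathcal N\Big(-\frac{\log k}\sigma\Big)-\frac{e^{\sigma^2/2}}k\,\mathcal N\Big(\frac{\log k}\sigma-\sigma\Big).
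$$
\end{myProp}
\begin{proof}
By the Wiener chaos expansion of $g$, the quantity $\E\big|M_\lambda g-\E[g\mid\gamma^\lambda]\big|^2$ equals
$$
e^{\sigma^2}\sum_{m\geq1}\frac1{m!}\int\Big|\frac\lambda{\lambda+|\xi_1+\dots+\xi_m|}-\one_{\max_i|\xi_i|\leq\lambda}\Big|^2\dd\nu^{\otimes m}.
$$
Fix $m$ and $L>2m$. The set where two of the numbers $\lambda,|\xi_1|,\dots,|\xi_m|$ have a ratio in $[1/L,L]$ has measure tending to $0$ with $\eta$, uniformly in $\lambda$. Elsewhere the integrand is $O(m/L)$. So the whole sum tends to $0$ uniformly in $\lambda$.

Let $G_t:=\exp(B_t+(\sigma^2-t)/2)$, which is a martingale. Given $n$, choose $\lambda_1,\dots,\lambda_n$ with $\sigma(\lambda_j)^2\to j\sigma^2/n$ and $\lambda_n=\infty$. Then $(M_{\lambda_j}g(0))_j$ converges in law to $(G_{j\sigma^2/n})_j$, with bounded second moments. By Proposition~\ref{exist}(c), the event $S:=\{w(0)=0\}$ is almost surely contained in $S_n:=\{M_{\lambda_j}g(0)\geq k\text{ for all }j\}$.

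Let $\eta\to0$ and then $n\to\infty$ along powers of $2$. We get $\PP(S_n)\to\PP(\min_{[0,\sigma^2]}G\geq k)$ and, by optional stopping, $\E[(g-k)\one_{S_n}]\to\E g-k$. But $\E[(g-k)\one_S]\geq\E p=\E g-k$. Hence $\E[(g-k)\one_{S_n\setminus S}]\to0$. Since $g\geq k$ on $S_n$ and $g(0)$ has a fixed continuous law, $\PP(S_n\setminus S)\to0$. The stated expression is the classical formula for $\PP(\min_{[0,\sigma^2]}G\geq k)$.
\end{proof}

The first term is the probability that the threshold exceeds the applied shear. The second is the area which slips because of the stress shed by weaker regions. Replacing $(\sigma,k)$ by $(t\sigma,1-t\pb)$ and letting $t\to0$ gives $\erf(\pb/(\sqrt2\sigma))$. So the limit of wide spectrum commutes with the differentiation of Proposition~\ref{deriv}.

\section{Conclusions}
We computed the contact fraction and the pressure law of the Signorini problem produced by a Gaussian perturbation of the Tresca threshold, in four asymptotic regimes. The formulas of Persson and of Bush, Gibson and Thomas are both exact, and for Hurst exponent one they are the endpoints of a single law. The transition between them depends on the load through an iterated logarithm, so $\kappa$ is nearly constant over very wide ranges of loads.

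We give no rate of convergence, and we do not determine $\kappa$ for a fixed $H<1$ in the limit of infinite bandwidth. The simulations of~\cite{PDM}, which give $\kappa$ close to $2$ with a slight decrease as $H$ increases, belong to that regime: for $H=0.8$, one octave still carries about a quarter of the slope variance. We also leave open whether Persson's formula is a lower bound for every Gaussian surface.

\appendix
\section{Construction of the Stationary Solutions}\label{app}
We adapt two classical tools to the stationary setting: the Lewy--Stampacchia inequality and the optimal stopping representation of obstacle problems.

\begin{myLem}\label{killed}
Let $\lambda>0$ and let $f\in\LL^2(\PP)$ be a stationary field such that $|f|$ is almost surely bounded by an element of $\X$. There is a stationary field $0\leq m\leq f^+$ such that the continuous field $z:=(\Lambda+\lambda)^{-1}(m-f)$ satisfies $z\geq0$ and $mz=0$. Moreover $m(0)=f(0)-I(z)$ almost surely on $\{z(0)=0\}$.
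\end{myLem}
\begin{proof}
Minimize the continuous convex functional $\E[(m-f)(\Lambda+\lambda)^{-1}(m-f)]$ over the weakly compact convex set $\{0\leq m\leq f^+\}$ of $\LL^2(\PP)$. Optimality gives $m=0$ on $\{z>0\}$ and $m=f^+$ on $\{z<0\}$. Since $P_y$ is a positive contraction, $\E[z^-(z-P_yz)]\leq0$, and so $\E[z^-\Lambda z]\leq0$. Therefore
$$
0\leq\E[z^-(m-f)]\leq-\lambda\,\E(z^-)^2,
$$
and $z\geq0$. The last claim follows from $\Lambda z=\lim_{y\to0}(z-P_yz)/y$ in $\LL^2(\PP)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{exist}]
Let $(w_\eps,p_\eps)$ be the pair $(z,m)$ of Lemma~\ref{killed} for $f=q$ and $\lambda=\eps$, where $\eps$ decreases to $0$ along a sequence. The first formula in~\eqref{dynkin} gives
$$
w_\eps(x)=\sup_\tau\bE_x\int_0^\tau-e^{-\eps y}q(X_y)\dd y,
$$
with equality for the entrance time into $\{w_\eps=0\}$. By truncation, bounded stopping times suffice. A larger discount amounts to averaging over the times $\tau\wedge y$ with an exponential law for $y$. Hence $w_\eps$ increases to $w:=W[q]$.

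If $w_\eps(0)>0$, then $I(w_\eps)=\infty$. So $p_\eps(0)=(q(0)-I(w_\eps))^+$ in all cases, and it decreases to $p(0):=\sfp[q]^+$. If $w(0)=0$, then $q(0)-I(w_\eps)\geq0$ for all $\eps$, and thus $\sfp[q]\geq0$. This proves (b) and $pw=0$. Passing to the limit in $\bE_x\int_0^\tau e^{-\eps y}(p_\eps-q)(X_y)\dd y\leq w_\eps(x)$ completes (a).

Since $\E p_\eps=\E q+\eps\E w_\eps$, we have $\E p\geq\E q>0$. Hence the translation invariant event $\{\int w(x)(1+|x|)^{-3}\dd x<\infty\}$ has positive probability, and by ergodicity it has probability one. Letting $\eps\to0$ in the first formula of~\eqref{dynkin} with $\tau=y$ gives~\eqref{sol}, which shows that $w$ is finite and continuous. The variables $\eps w_\eps=M_\eps(p_\eps-q)$ are bounded in $\LL^2(\PP)$ and tend to $0$ almost surely. So $\E p=\E q$, and $(w,p)$ is a solution.

Let $(\hat w,\hat p)$ be another solution. By~\eqref{sol}, $\hat w(X_y)+\int_0^y(\hat p-q)(X_{y'})\dd y'$ is a martingale, so $\hat w\geq W[q]=w$. Dividing~\eqref{sol} by $y$ and letting $y\to0$ gives $\hat p(0)=q(0)-I(\hat w)\leq p(0)$ almost surely on $\{\hat w(0)=0\}$. Thus $\hat p\leq p$, and $\hat p=p$ because the means agree. Then $\hat w-w=P_y(\hat w-w)$ is nonnegative and vanishes at some point where $p>0$. So it vanishes identically.

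If $w(0)=0$, then~\eqref{resolv}, which only uses~\eqref{sol}, gives
$$
M_\lambda(q-p)(0)=\lambda M_\lambda w(0)=\int_0^\infty ye^{-y}\,\frac{P_{y/\lambda}w(0)}{y/\lambda}\dd y.
$$
This is nonnegative and increases with $\lambda$ to $I(w)=q(0)-p(0)$, which proves (c).

For (d), let $(\tilde w_\eps,\tilde p_\eps)$ correspond to $q+\Lambda h$ and set $d_\eps:=\tilde p_\eps-p_\eps$. Complementarity gives $\E[d_\eps(\tilde w_\eps-w_\eps)]\leq0$. Hence, for $\eps\leq\lambda$,
$$
\E[d_\eps(\Lambda+\lambda)^{-1}d_\eps]\leq\E[d_\eps(\Lambda+\eps)^{-1}d_\eps]\leq\E[d_\eps(h-M_\eps h)].
$$
Since $d_\eps\to\tilde p-p$ and $M_\eps h\to0$ in $\LL^2(\PP)$, the proof is complete.
\end{proof}

\end{document}
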